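# Parallel coordinate descent for the Adaboost problem at the rate of its hard core

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Adaboost problem when it is neither weakly learnable nor attainable. In this case, randomised parallel coordinate descent has iteration complexity $O(1/\epsilon)$, which acceleration lowers to $O(\epsilon^{-1/2}\log(1/\epsilon))$. We show that parallel coordinate steps can identify the hard core exactly, in a number of iterations that does not depend on $\epsilon$. With $\tau$ processors, $n$ features and at most $\omega$ nonzeros per example, an $\epsilon$-solution then costs $O\big(\frac n\tau\sqrt{(1+\omega\tau/n)\kappa}\,\log\frac1\epsilon\big)$ iterations plus a term independent of $\epsilon$. Here $\kappa$ is the diagonally scaled condition number of the hard core at its optimum, so the margin has no influence on the linear rate. We prove a matching lower bound for a broad class of boosting methods when $\omega\tau=O(n)$.

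## I. Introduction

Adaboost [1] builds a weighted vote of weak classifiers by running greedy coordinate descent on the exponential loss. Its speed depends on the *hard core*, the set of examples whose loss cannot be driven to zero. Convergence is linear if this set is empty or contains every example [3]. In the remaining, mixed, case the infimum is positive and is not attained. Mukherjee, Rudin and Schapire [2] and Telgarsky [3] proved that $O(1/\epsilon)$ rounds then suffice, and Adaboost can need that many [2].

Fercoq [4], building on [5], [6], obtained the same order for a method that updates $\tau$ random coordinates at once. His main theorem gives $O\big(\frac{\beta' n}{\tau}\frac{C_A}{\epsilon}(1+\log\frac1\rho)\big)$ iterations in the mixed case. Here $1-\rho$ is the confidence, $\beta'$ is a step length parameter and $C_A$ depends on the data.

Accelerated coordinate methods [7]–[9] improve the exponent. There are $\epsilon$-solutions of norm $O(\log\frac1\epsilon)$ [10], so these methods need $O(\epsilon^{-1/2}\log\frac1\epsilon)$ iterations, up to logarithmic factors in the case of [9]. Sakabe [11] uses this norm bound to analyse the accelerated gradient method.

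The faster first-order guarantees that we know of concern other situations. Gong and Li [12] assume separable data. For the logistic loss, Axiotis and Sviridenko [13] converge linearly to within a factor $1+\delta$ of a comparator, at a cost proportional to $1/\delta$. Davis, Drusvyatskiy and Jiang [14] reach $O(\log^2\frac1\epsilon)$ near a degenerate but finite minimiser. The Newton boosting of [15] assumes a form of self-concordance. Interior-point methods [10] do treat the mixed case with a logarithmic dependence on $1/\epsilon$, but they solve a linear system at every step.

In this paper, we show that the mixed case is no harder than the attainable problem carried by the hard core, apart from an additive cost independent of $\epsilon$. Theorem 1 recovers the hard core from a solution of fixed accuracy. Theorem 2, our main result, gives the complexity of the resulting method (Algorithm 2). Theorem 3 shows that its coefficient of $\log\frac1\epsilon$ is optimal in a class of methods containing that of [4].

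Several tools are borrowed. The decomposition of the examples comes from [2], [3], the acceleration schemes from [7]–[9], [16], and restarting from [17]. The identification step combines iterated thresholding, as in robust PCA [18], projection by ridge regression [19], and norm estimation by random projections [20].

## II. The Adaboost problem and its hard core

Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$, each with at most $\omega\le n$ nonzero entries. We delete the zero columns and rescale the variables so that $\max_j|A_{j,i}|=1$ for all $i$. Thus $\|a_j\|\le\sqrt\omega$ in the Euclidean norm. As in [4], we write

$$f(A\lambda)=\frac1m\sum_{j=1}^m e^{\langle a_j,\lambda\rangle},\qquad F(\lambda)=\log f(A\lambda),\qquad \bar f=\inf_\lambda f(A\lambda),\qquad \bar F=\log\bar f .$$

The hard core is

$$H=\{j:\ \phi_j>0\text{ for some }\phi\in\mathbb R^m_+\text{ with }A^T\phi=0\},$$

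and $Z$ is its complement. We assume throughout that $1\le|H|\le m-1$. Let $N=\{\lambda:\langle a_j,\lambda\rangle=0\text{ for all }j\in H\}$, let $Q$ be the orthogonal projector onto $N$, and let $P=I-Q$. The hard core has its own objective

$$F_+(\lambda)=\log\Big(\frac1m\sum_{j\in H}e^{\langle a_j,\lambda\rangle}\Big).$$

The following facts are standard [2], [3]. A strictly positive combination of the rows in $H$ vanishes. Hence $e^{F_+}$ is at least $1/m$, and it is coercive and strictly convex on $N^\perp$. Its minimisers form a set $x^*+N$ with $x^*\in N^\perp$. By Tucker's theorem of the alternative, some $u^*\in N$ has $\langle a_j,u^*\rangle<0$ for all $j\in Z$. It follows that $\bar F=F_+(x^*)$ and $1/m\le\bar f\le1$.

For $j\in H$, put $p_j^*=e^{\langle a_j,x^*\rangle}/(m\bar f)$. Then

$$M_*=\nabla^2F_+(x^*)=\sum_{j\in H}p_j^*a_ja_j^T .$$

We denote the diagonal entries of $M_*$ by $d_i\le 1$.

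**Definition 1.** Numbers $\gamma,\mu,\nu\in(0,1]$ and $\kappa\in[1,1/\mu]$ are *admissible* if:

- (a) some unit vector $u^*\in N$ has $\langle a_j,u^*\rangle\le-\gamma$ for all $j\in Z$;
- (b) $F_+(\lambda)-\bar F\ge\frac\mu2\|P\lambda-x^*\|^2$ whenever $F_+(\lambda)\le\bar F+1$;
- (c) every nonzero $d_i$ is at least $\nu$;
- (d) $\min_{z\in N}\sum_id_i(h_i-z_i)^2\le\kappa\langle h,M_*h\rangle$ for all $h$.

Admissible numbers exist for every $A$. Indeed, (b) holds for some $\mu$ by compactness, since $M_*$ is positive definite on $N^\perp$. It implies $M_*\succeq\mu P$, so (d) holds with $\kappa=1/\mu$. The best $\kappa$ can be far smaller: it is the inverse of the least nonzero eigenvalue of the correlation matrix of the features under $p^*$.

## III. Accelerated parallel coordinate descent

### A. General case

Let $S$ be a $\tau$-nice sampling, that is, a uniformly random subset of $\{1,\dots,n\}$ of size $\tau$. The vector $h_{[S]}$ agrees with $h$ on $S$ and is zero elsewhere. For $w\in\mathbb R^n_{++}$, let $\|h\|_w^2=\sum_iw_ih_i^2$. We set

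$$q=\frac\tau n,\qquad\beta=1+\frac{\omega\tau}n,\qquad U=\frac{n\sqrt\beta}{\tau}.$$

An *iteration* computes $\tau$ partial derivatives and updates the corresponding coordinates. A full pass over the data is charged $\lceil n/\tau\rceil$ iterations. Constants hidden in $O(\cdot)$ are absolute from now on.

**Definition 2.** A convex $C^2$ function $G$ is *$w$-regular* if $\nabla^2_{ii}G\le w_i$ for all $i$ and $\nabla^2G\preceq\omega\,\mathrm{Diag}(w)$ everywhere.

The Hessian of $F$ is dominated by a convex combination of the matrices $a_ja_j^T$, so $F$ is $\mathbf 1$-regular. We need an expected separable overapproximation like the one in [5]. Since $F$ is not partially separable, we include a proof, based on Hoeffding's comparison of sampling with and without replacement [21].

**Proposition 1.** *If $G$ is $w$-regular, then for all $x,h$,*

$$\mathbf E\,G(x+h_{[S]})\le G(x)+q\Big(\langle\nabla G(x),h\rangle+\frac\beta2\|h\|_w^2\Big).$$

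*Proof.* Draw independent uniform indices $i_1,\dots,i_\tau$, and complete their set uniformly at random to a set $S$ of size $\tau$. By symmetry, $S$ is $\tau$-nice and, given $S$, each $i_l$ is uniform on $S$. So $\mathbf E[\sum_lh_{i_l}e_{i_l}\mid S]=h_{[S]}$, and Jensen's inequality bounds the left side by $\mathbf E\,G(x+\sum_lh_{i_l}e_{i_l})$. For fixed $z$ and uniform $i$,

$$\mathbf E\,G(z+h_ie_i)\le G(z)+\frac{\langle\nabla G(z),h\rangle}n+\frac{\|h\|_w^2}{2n}\le G\Big(z+\frac hn\Big)+\frac{\|h\|_w^2}{2n}.$$

Applying this to each index in turn gives the bound $G(x+qh)+\frac q2\|h\|_w^2$. We conclude with $\nabla^2G\preceq\omega\,\mathrm{Diag}(w)$. ∎

We use two known ways of accelerating coordinate steps. The first follows [7], [8] and the second follows [9], [16].

**Algorithm 1: Two accelerated routines.** Let $s\ge1$. Put $\theta_0=1$, and let $\theta_k\in(0,1)$ solve $\theta_k^2=(1-\theta_k)\theta_{k-1}^2$. Both routines start from $x^0=z^0=x$, set $y^k=(1-\theta_k)x^k+\theta_kz^k$ for $0\le k<K$, and return $x^K$.

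- $\mathrm{Acc}(G,w,x,s)$ takes $K=\lceil sU\rceil$. With a fresh $S$ and $g=\mathrm{Diag}(w)^{-1}\nabla G(y^k)$, it sets
$$x^{k+1}=y^k-\frac1\beta g_{[S]},\qquad z^{k+1}=z^k-\frac q{\beta\theta_k}g_{[S]}.$$
- $\mathrm{Prox}(G,x,s)$ takes $K=\lceil s\sqrt\beta\rceil$. Let $\Phi=G+\frac\beta2\|\cdot-y^k\|^2$. An *inner loop* starts at $\xi=y^k$ and makes $\lceil2\ell/q\rceil$ steps $\xi\leftarrow\xi-\frac1{2\beta}(\nabla\Phi(\xi))_{[S]}$, each with a fresh $S$. The integer $\ell$ is fixed in (1) below. Then
$$x^{k+1}=\xi,\qquad z^{k+1}=z^k-\frac1{\beta\theta_k}\nabla G(\xi).$$

We call an inner loop *successful* if it ends with $\|\nabla\Phi(\xi)\|\le\beta\|\xi-y^k\|$.

**Proposition 2.** *(i) Let $G$ be $w$-regular with a minimiser $c$. Then $\mathrm{Acc}$ takes $O(sU)$ iterations, and*

$$\mathbf E\,G(x^K)-G(c)\le\frac{2\|x-c\|_w^2}{s^2},\qquad\mathbf E\|x^K-x\|_w\le3n\|x-c\|_w.$$

*(ii) Let $G$ be $\mathbf 1$-regular. Then $\mathrm{Prox}$ takes $O(sU\ell)$ iterations. Given the past, each inner loop fails with probability at most $(\omega+2)^3e^{-\ell}$. If all of them succeed, then $G(x^K)-G(c)\le2\|x-c\|^2/s^2$ for every $c\in\mathbb R^n$.*

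### B. Adaboost problem

Given admissible numbers and $\epsilon,\rho\in(0,1)$, we set

$$\Pi=\frac{10mn}{\gamma\mu\nu\rho},\quad\ell=\lceil10\log_2\Pi\rceil,\quad\eta=2^{-\ell},\quad\delta=\frac\mu{200\,\omega\ell},\quad\alpha=\frac\mu2.\tag{1}$$

The method first computes a point $x$ with $F(x)\le\bar F+\delta$, and its boosting weights $p_j=e^{\langle a_j,x\rangle}/\sum_ke^{\langle a_k,x\rangle}$. The examples in $Z$ then have small weights. Examples in $H$ may have even smaller ones, so thresholding $p$ does not reveal $H$.

We use instead that $Qa_j=0$ on $H$, while $\|Qa_j\|\ge\gamma$ on $Z$. For a candidate set $J\supseteq H$, let

$$M_J=\sum_{j\in J}p_ja_ja_j^T,\qquad R_J=(I+M_J/\alpha)^{-1}.$$

We will show that $\|R_J^\ell a_j\|$ approximates $\|Qa_j\|$ to within a small fraction of any upper bound $r\ge\gamma$ on the values $\|Qa_k\|$, $k\in J$. Discarding the rows with large values lets us halve $r$, which halves the error in the next round. The weights $p$ never need to be refined.

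The method has two subroutines.

- $\mathrm{Coarse}(G,x)$ applies $x\leftarrow\mathrm{Prox}(G,x,10/(\gamma\sqrt\delta))$ $\ell$ times and returns $x$.
- $\mathrm{Filter}(J,v)$ approximates $R_J^\ell v$ by repeating the following $\ell$ times and returning $v$. Let $G(h)=\frac14(\langle h,M_Jh\rangle+\alpha\|h-v\|^2)$. Starting at $h=v$, apply $h\leftarrow\mathrm{Prox}(G,h,8/\sqrt\mu)$ $2\ell$ times. Then set $v\leftarrow h$.

For $b\in\mathbb R^m$, let $F_b(\lambda)=\log f(A\lambda+b)$, which is $\mathbf 1$-regular. Let $\varphi$ be the $C^2$ function that equals $\exp$ on $[-1,1]$ and is quadratic on each side of this interval. Thus $1/e\le\varphi''\le e$.

**Algorithm 2: Parallel Adaboost with hard core identification.**

1. Compute $x=\mathrm{Coarse}(F,0)$ and its weights $p$.
2. Set $J=\{1,\dots,m\}$ and $r=\sqrt\omega$. While $r\ge\gamma$:
   - draw independent standard Gaussian vectors $g^1,\dots,g^\ell\in\mathbb R^n$ and compute $v^l=\mathrm{Filter}(J,g^l)$;
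   - remove from $J$ every $j$ with $\sigma_j:=\big(\frac1\ell\sum_l\langle a_j,v^l\rangle^2\big)^{1/2}>r/5$;
   - set $r\leftarrow r/2$.
3. Set $b_j=0$ for $j\in J$, and $b_j=\log m-\langle a_j,x\rangle$ otherwise. Compute $x'=\mathrm{Coarse}(F_b,x)$ and $u=\mathrm{Filter}(J,x'-x)$.
4. Let $G(\lambda)=\sum_{j\in J}p_j\varphi(\langle a_j,\lambda-x\rangle)$. Let $w_i=e\sum_{j\in J}p_jA_{j,i}^2$ if this is positive, and $w_i=1$ otherwise. With $t=\Pi^2+\log(2/\epsilon)$, compute
$$\lambda^0=x+tu,\qquad\lambda^{k+1}=\mathrm{Acc}(G,w,\lambda^k,22\sqrt\kappa).$$
Return $\lambda^L$, where $L=\ell+\lceil\log_2(1/\epsilon)\rceil$.

### C. Computational issues

The matrices $M_J$ and $R_J$ are never formed. An inner loop maintains the residuals $A\xi$ and, for $F$ and $F_b$, the sum of the exponentials, as in [4].

In Step 4 we use the change of variables of [7]. We have $y^k=z^k+\theta_k^2\zeta^k$, where $\zeta^0=0$ and both $z^k$ and $\zeta^k$ change only on $S$. Since $G$ is a sum over the examples, it is enough to maintain $Az^k$ and $A\zeta^k$.

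The arithmetic cost of every iteration is therefore proportional to the number of nonzeros in the $\tau$ sampled columns. We assume exact real arithmetic.

## IV. Convergence of the method in the mixed case

The proofs of Proposition 2 and of the results of this section are in the appendix. The first result concerns Steps 1–3, which do not involve $\epsilon$.

**Theorem 1.** *Let $\gamma,\mu,\nu,\kappa$ be admissible and put*

$$B_0=\frac1{\sqrt\mu}\Big(\frac{\ell^{5/2}\sqrt\omega}{\gamma}+\ell^5\Big),\qquad\text{where }\ell=O\Big(\log\frac{mn}{\gamma\mu\nu\rho}\Big).$$

*Steps 1–3 take $O(UB_0)$ iterations. With probability at least $1-\rho/2$, they end with $F(x)\le\bar F+\delta$ and*

$$J=H,\qquad|\langle a_j,u\rangle|\le\eta\ \ (j\in H),\qquad\langle a_j,u\rangle\le-3\ \ (j\in Z).$$

**Theorem 2.** *Suppose $1\le|H|\le m-1$. Let $\gamma,\mu,\nu,\kappa$ be admissible, and let $\epsilon,\rho\in(0,1)$. Algorithm 2 stops after*

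$$T=O\Big(\frac{n\sqrt\beta}\tau\Big(\sqrt\kappa\,\log\frac1\epsilon+B_0\Big)\Big)$$

*iterations, and its output satisfies*

$$\mathbf P\big(f(A\lambda^L)-\bar f\le\epsilon\bar f\big)\ge1-\rho.$$

Since $\bar f\le1$, the output is also an $\epsilon$-solution in the sense of [4], under the same hypothesis on $A$. The factor $1/\epsilon$ of [4] becomes $\log\frac1\epsilon$. The margin $\gamma$, the growth constant $\mu$ and the confidence level no longer multiply any function of $\epsilon$. The parallelisation speedup factor is $\tau/\sqrt\beta$, which is at least $\tau/\sqrt2$ for $\tau\le n/\omega$.

Admissible numbers are rarely known in advance. Searching for them changes only the additive term.

**Proposition 3.** *There is a method with inputs $A,\tau,\epsilon,\rho$ only that has the following property for any admissible $\gamma,\mu,\nu,\kappa$. With probability at least $1-\rho$, its best point satisfies $f(A\lambda)\le(1+\epsilon)\bar f$ after $O(U(\sqrt\kappa\log\frac1\epsilon+B_1))$ iterations. Here $B_1$ is polynomial in $\omega$, $1/\gamma$, $1/\mu$ and $\log\frac{mn}{\nu\rho}$, and does not depend on $\epsilon$.*

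We now turn to the lower bound.

**Definition 3.** A *$\tau$-nice boosting method* is told $H$ and keeps a set of active coordinates, initially empty. In each step it chooses weights $\pi\in\mathbb R^m$. The only restriction is that the examples of $H$ whose rows vanish on the active coordinates receive equal weights. Then either a fresh $\tau$-nice set $S$ is drawn, at the cost of one iteration, or $S=\{1,\dots,n\}$, at the cost of $\lceil n/\tau\rceil$ iterations. The coordinates $i\in S$ with $(A^T\pi)_i\ne0$ become active. The output is any vector supported on the active coordinates.

This class allows arbitrary step lengths, momentum, restarts and exact minimisation over the active coordinates. It contains the method of [4] started at $0$ and both routines of Algorithm 1 applied to $F$ from $0$. It also contains Algorithm 2 once Step 2 is replaced by the free knowledge of $H$.

**Theorem 3.** *Let $\kappa\ge16$ and $n\ge3$. There is a mixed instance with $m=2n$ and $\omega=2$ for which $(\gamma,\mu,\nu,\kappa)=(1,\frac1{n\kappa},\frac1n,\kappa)$ is admissible and the following holds for every $\tau$. Any $\tau$-nice boosting method limited to*

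$$T\le\frac n\tau\min\Big\{\frac{\sqrt\kappa}{16}\log\frac1{10n\sqrt\kappa\,\epsilon},\ \frac{n-2}2\Big\}$$

*iterations has $f(A\lambda)-\bar f>\epsilon$ with probability at least $1/2$.*

To compare the two bounds, fix $\kappa$ and $\rho<1/2$, take $n=\lceil\sqrt\kappa\log\frac1\epsilon\rceil+2$, and let $\epsilon\to0$. On these instances $\beta\le3$ and $B_0=o(\log\frac1\epsilon)$. Theorems 2 and 3 then agree up to an absolute constant, for every $\tau$. As $\omega$ is only an upper bound on the row sparsity, the same holds for any $\omega\ge2$ with $\omega\tau=O(n)$.

## V. Conclusion

The absence of a minimiser costs parallel coordinate descent only an additive term that is independent of the accuracy. The linear rate is determined by the correlation matrix of the features on the hard core. It cannot be improved within Definition 3 when $\omega\tau=O(n)$.

We do not claim that the additive term is optimal, and for moderate $\epsilon$ the sublinear bounds of [4], [7] can be smaller. The constants in Algorithm 2 were chosen to simplify the proofs, and we have not tested it numerically.

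## Appendix: Proofs of the complexity bounds

The numerical comparisons below follow from (1), $m\ge2$ and $\omega\le n$. In particular,

$$\Pi\ge20,\qquad\ell\le3\Pi,\qquad\eta\le\Pi^{-10},\qquad e^{-\ell}\le\Pi^{-14},\qquad\frac{\ell\delta\omega}\alpha=\frac1{100}.$$

**Proof of Proposition 2.** The iteration counts are immediate. Write $\theta=\theta_k$ and $y=y^k$.

(i) Proposition 1 and a direct expansion give, conditionally on the past,

$$\mathbf E\,G(x^{k+1})\le G(y)-\frac q{2\beta}\|g\|_w^2,$$

$$\frac{U^2\theta^2}2\,\mathbf E\|z^{k+1}-c\|_w^2=\frac{U^2\theta^2}2\|z^k-c\|_w^2-\theta\langle\nabla G(y),z^k-c\rangle+\frac q{2\beta}\|g\|_w^2.$$

Since $y-\theta(z^k-c)=(1-\theta)x^k+\theta c$, convexity gives

$$G(y)-\theta\langle\nabla G(y),z^k-c\rangle\le(1-\theta)G(x^k)+\theta G(c).$$

Adding the three relations and dividing by $\theta^2$, we get

$$\mathbf E\Big[\frac{G(x^{k+1})-G(c)}{\theta^2}+\frac{U^2}2\|z^{k+1}-c\|_w^2\Big]\le\frac{1-\theta}{\theta^2}\big(G(x^k)-G(c)\big)+\frac{U^2}2\|z^k-c\|_w^2.\tag{2}$$

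These inequalities telescope, and the standard estimate $\theta_{K-1}\le2/(K+1)$ yields the first bound. They also give $\mathbf E\|z^k-c\|_w^2\le\|x-c\|_w^2$ for all $k$. Now

$$x^{k+1}=(1-\theta)x^k+\theta\big(q^{-1}z^{k+1}-(q^{-1}-1)z^k\big).$$

By induction, $\mathbf E\|x^k-c\|_w\le2n\|x-c\|_w$, which gives the second bound.

(ii) The function $\Phi$ is $\beta$-strongly convex and its gradient is $(\omega+\beta)$-Lipschitz. Let $\xi^\circ$ be its minimiser. The added quadratic is separable, so $\Phi$ satisfies the inequality of Proposition 1 with $w=\mathbf 1$ and $2\beta$ in place of $\beta$. Each step therefore decreases $\Phi$ in expectation by at least $\frac q{4\beta}\|\nabla\Phi(\xi)\|^2\ge\frac q2(\Phi(\xi)-\Phi(\xi^\circ))$. At the end of the loop,

$$\mathbf E\|\xi-\xi^\circ\|^2\le(\omega+1)e^{-\ell}\|y-\xi^\circ\|^2.$$

By Markov's inequality, $\|\xi-\xi^\circ\|\le\|y-\xi^\circ\|/(\omega+2)$ except with probability at most $(\omega+2)^3e^{-\ell}$. In that case the loop succeeds, because

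$$\|\nabla\Phi(\xi)\|\le\beta(\omega+1)\|\xi-\xi^\circ\|\le\beta\|\xi-y\|.$$

Let $g=\nabla G(\xi)$. Squaring the success condition gives $\langle g,y-\xi\rangle\ge\|g\|^2/(2\beta)$. By convexity at $\xi=x^{k+1}$,

$$(1-\theta)G(x^k)+\theta G(c)\ge G(\xi)+\frac{\|g\|^2}{2\beta}-\theta\langle g,z^k-c\rangle=G(\xi)+\frac{\beta\theta^2}2\big(\|z^{k+1}-c\|^2-\|z^k-c\|^2\big).$$

This is (2) without the expectation and with $\beta$ in place of $U^2$. It telescopes in the same way, for every $c$. ∎

Steps 1–3 call $\mathrm{Prox}$ at most $5\ell^4$ times, since Step 2 has at most $\ell$ rounds. Each call has at most $20\Pi\sqrt\ell$ inner loops. There are thus at most $\Pi^9$ inner loops, and each fails with probability at most $\Pi^{-11}$. Let $\mathcal E$ be the event that all of them succeed. Then $\mathbf P(\mathcal E)\ge1-\rho/4$.

**Proposition 4.** *Let $b$ vanish on $H$, and let $F_b(\lambda)-\bar F\le\ell-1$. If its inner loops succeed, $\mathrm{Coarse}(F_b,\lambda)$ returns a point $\lambda'$ with*

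$$F_b(\lambda')\le\bar F+\delta,\qquad\sqrt\omega\,\|P\lambda'-x^*\|\le\frac1{10},\qquad\frac1m\sum_{j\in Z}e^{\langle a_j,\lambda'\rangle+b_j}\le2\delta\bar f.\tag{3}$$

*Proof.* Let $\Delta=F_b(\lambda)-\bar F$, $\Delta_+=F_+(\lambda)-\bar F\in[0,\Delta]$ and $d=\|P\lambda-x^*\|$. If $\Delta_+\le1$, then (b) gives $d^2\le2\Delta_+/\mu$. Otherwise, convexity allows us to apply (b) at $x^*+(P\lambda-x^*)/\Delta_+$, which gives $d^2\le2\Delta_+^2/\mu$. In both cases $d^2\le2\ell\Delta/\mu$. Moreover,

$$\frac1m\sum_{j\in Z}e^{\langle a_j,\lambda\rangle+b_j}=e^{F_b(\lambda)}-e^{F_+(\lambda)}\le\bar f(e^\Delta-1)\le\bar f\Delta e^\Delta.\tag{4}$$

Consider the point

$$c=x^*+Q\lambda+\gamma^{-1}(\sqrt\omega\,d+\Delta+2)\,u^*.$$

It satisfies $F_+(c)=\bar F$, and $\langle a_j,c-\lambda\rangle\le-\Delta-2$ for $j\in Z$. By (4), $F_b(c)-\bar F\le\log(1+e^{-2}\Delta)\le\Delta/4$. Also,

$$\gamma^2\|c-\lambda\|^2\le4\omega d^2+3\Delta^2+12\le\frac{11\omega\ell\Delta}\mu+12\le\frac\Delta\delta+12.$$

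By Proposition 2(ii), one call to $\mathrm{Prox}$ replaces $\Delta$ by at most

$$\frac\Delta4+\frac{\Delta+12\delta}{50}\le\frac\Delta2+\frac\delta4.$$

This is again at most $\ell-1$, so the argument can be repeated. After $\ell$ calls the gap is at most $\ell\eta+\delta/2\le\delta$. The other two claims follow from (b) and (4). ∎

Since $F(0)-\bar F\le\log m$, Proposition 4 applies to Step 1 with $b=0$. Put $\Delta=F(x)-\bar F$. Then $\sum_{j\in Z}p_j\le1-e^{-\Delta}$, and $p_j/p_j^*=e^{\langle a_j,Px-x^*\rangle-\Delta}$ for $j\in H$. Hence, on $\mathcal E$,

$$\sum_{j\in Z}p_j\le\delta,\qquad\tfrac12p_j^*\le p_j\le2p_j^*\ \ (j\in H),\qquad M_H\succeq\tfrac12M_*\succeq\alpha P.\tag{5}$$

**Proposition 5.** *On $\mathcal E$, every call to $\mathrm{Filter}$ satisfies $\|\mathrm{Filter}(J,v)-R_J^\ell v\|\le\eta\|v\|$. If $J=H$, it also satisfies $\|\mathrm{Filter}(H,v)-Qv\|\le2\eta\|Pv\|$.*

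*Proof.* The quadratic $G$ in $\mathrm{Filter}$ is $\mathbf 1$-regular and $\frac\alpha2$-strongly convex, with minimiser $R_Jv$. Since $s^2=32/\alpha$, each call to $\mathrm{Prox}$ at least halves the distance to $R_Jv$. This distance starts at most at $\|v\|$, so it ends at most at $\eta^2\|v\|$. As $\|R_J\|\le1$, the error after $\ell$ repetitions is at most $((1+\eta^2)^\ell-1)\|v\|\le\eta\|v\|$.

The matrix $M_H$ vanishes on $N$. So for $J=H$, translating $v$ by an element of $N$ translates every iterate by that element and leaves the success conditions unchanged. With the same samples, $\mathrm{Filter}(H,v)=Qv+\mathrm{Filter}(H,Pv)$. Finally, $\|R_H^\ell Pv\|\le\eta\|Pv\|$ by (5). ∎

**Proposition 6.** *Assume (5). Let $J\supseteq H$ and $r\ge\gamma$, and suppose that $\|Qa_j\|\le r$ for all $j\in J$. Then*

$$\big|\,\|R_J^\ell a_j\|-\|Qa_j\|\,\big|\le r/25\qquad(j\in J).$$

*Proof.* Write $M=M_J$ and $R=R_J$. We have $MQ=\sum_{k\in J\cap Z}p_ka_k(Qa_k)^T$, so $\|MQ\|\le\delta\sqrt\omega\,r$.

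Let $v'=Rv$, that is, $\alpha v'+MPv'+MQv'=\alpha v$. Take the inner product with $Pv'$, and use $M\succeq\alpha P$ and $\|v'\|\le\|v\|$. This gives

$$2\|Pv'\|\le\|Pv\|+\frac{\delta\sqrt\omega\,r}\alpha\|v\|.$$

Iterating, we get $\|R^\ell P\|=\|PR^\ell\|\le\eta+\delta\sqrt\omega\,r/\alpha$. Therefore

$$\|R^\ell Pa_j\|\le\sqrt\omega\,\eta+\frac r{100}\le\frac{3r}{100}.$$

For $z\in N$, we have $\langle z,Mz\rangle\le\delta\omega\|z\|^2$. Since $R^\ell\succeq I-\ell M/\alpha$, it follows that $\langle z,R^\ell z\rangle\ge0.99\|z\|^2$. Hence $0.99\|z\|\le\|R^\ell z\|\le\|z\|$. Taking $z=Qa_j$ and using the triangle inequality completes the proof. ∎

**Proof of Theorem 1.** Each of the two calls to $\mathrm{Coarse}$ costs $O(U\ell^2/(\gamma\sqrt\delta))$ iterations. Each of the $O(\ell^2)$ calls to $\mathrm{Filter}$ costs $O(U\ell^3/\sqrt\mu)$. The total is $O(UB_0)$.

By Chernoff's bound, the mean of $k$ independent squared standard Gaussians lies in $[1/4,4]$ except with probability at most $2e^{-0.3k}$. In each round of Step 2, the vectors $g^l$ are independent of the current $J$. So, except with probability at most $2(m+1)\ell e^{-0.3\ell}\le\rho/4$, every round satisfies $\frac1\ell\sum_l\|g^l\|^2\le4n$ and

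$$\tfrac12\|R_J^\ell a_j\|\le\Big(\frac1\ell\sum_l\langle a_j,R_J^\ell g^l\rangle^2\Big)^{1/2}\le2\|R_J^\ell a_j\|\qquad(j\in J).$$

We work on the intersection of this event with $\mathcal E$. By Proposition 5, $\sigma_j$ differs from the middle term by at most $2\eta\sqrt{\omega n}\le r/100$.

We claim that $J\supseteq H$ and $\max_{j\in J}\|Qa_j\|\le r$ each time the loop condition is tested. This holds initially. If it holds at the start of a round, Proposition 6 gives:

- for $j\in H$, $\ \sigma_j\le\frac{2r}{25}+\frac r{100}<\frac r5$, so $j$ is kept;
- for $j\in J$ with $\|Qa_j\|>\frac r2$, $\ \sigma_j\ge\frac12\big(\frac r2-\frac r{25}\big)-\frac r{100}>\frac r5$, so $j$ is removed.

This proves the claim. The loop ends with $r<\gamma$, whereas $\|Qa_j\|\ge-\langle a_j,u^*\rangle\ge\gamma$ for $j\in Z$. Thus $J=H$.

In Step 3, $b$ therefore vanishes on $H$, and $e^{F_b(x)}=e^{F_+(x)}+|Z|\le2m$. So $F_b(x)-\bar F\le\log(2m^2)\le\ell-1$, and (3) holds for $x'$. Let $v=x'-x$. By the choice of $b$, (3) gives $e^{\langle a_j,v\rangle}\le2\delta\le e^{-4}$ for $j\in Z$. Applied to both $x$ and $x'$, it gives $\sqrt\omega\|Pv\|\le1/5$. Proposition 5 then yields $\sqrt\omega\|u-Qv\|\le\eta$. Hence $|\langle a_j,u\rangle|\le\eta$ on $H$, and $\langle a_j,u\rangle\le-4+\frac15+\eta\le-3$ on $Z$. ∎

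**Proof of Theorem 2.** Step 4 costs $O(U\sqrt\kappa(\ell+\log\frac1\epsilon))$ iterations, and $\ell\sqrt\kappa\le\ell/\sqrt\mu\le B_0$. This gives the bound on $T$. We now condition on an outcome of Steps 1–3 in the event used in the previous proof.

*The function $G$.* By the Cauchy–Schwarz inequality, $\langle a_j,h\rangle^2\le\omega\sum_iA_{j,i}^2h_i^2$. Together with $\varphi''\le e$, this shows that $G$ is $w$-regular. By (5) and $\varphi''\ge1/e$, we have $\nabla^2G\succeq M_*/(2e)$. Also,

$$G(\lambda)=e^{F_+(\lambda)-F(x)}\quad\text{whenever }|\langle a_j,\lambda-x\rangle|\le1\text{ for all }j\in H.\tag{6}$$

By (3), this identity holds in a neighbourhood of $x^*$. So $\nabla G(x^*)=0$, and every point of $x^*+N$ minimises $G$. The gap $D(\lambda)=G(\lambda)-G(x^*)$ satisfies

$$4e\,D(\lambda)\ge\langle\lambda-x^*,M_*(\lambda-x^*)\rangle\ge\mu\|P\lambda-x^*\|^2.\tag{7}$$

If $d_i>0$, then $\nu\le w_i\le2e\,d_i$ by (c) and (5). If $d_i=0$, then $w_i=1$ and $e_i\in N$. By (d) and (7), every $\lambda$ therefore has a minimiser $c$ of $G$ with

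$$\|\lambda-c\|_w^2\le8e^2\kappa D(\lambda)\le60\kappa D(\lambda).$$

*The restarts.* Write $D_k=D(\lambda^k)$. Proposition 2(i) with $s^2=484\kappa$, followed by Jensen's inequality for the second bound, gives

$$\mathbf E\,D_k\le4^{-k}D_0,\qquad\mathbf E\|\lambda^{k+1}-\lambda^k\|\le3n\,2^{-k}\sqrt{60\kappa D_0/\nu}.$$

For $j\in H$, we have $|\langle a_j,\lambda^0-x^*\rangle|\le\frac1{10}+t\eta$. So $D_0\le\frac e2(\frac1{10}+t\eta)^2$, and

$$\sqrt{D_0}\le1+2t\eta\le2+\log(2/\epsilon)\le\sqrt{8/\epsilon}.$$

We apply Markov's inequality twice at level $\rho/4$ and use $\kappa\le1/\mu$. With probability at least $1-\rho/2$,

$$D_L\le\frac{32\eta^2\epsilon}\rho\le\eta\epsilon,\qquad\sqrt\omega\,\|\lambda^L-\lambda^0\|\le\frac{186\,n^{3/2}}{\rho\sqrt{\mu\nu}}\sqrt{D_0}\le\Pi^2(1+2t\eta)\le2t.$$

*The loss of the output.* On this event, (7) gives $\sqrt\omega\|P\lambda^L-x^*\|\le1/2$, so (6) applies to $\lambda^L$. The excess loss on the hard core is

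$$e^{F_+(\lambda^L)}-\bar f=e^{F(x)}D_L\le2\bar f\eta\epsilon\le\epsilon\bar f/2.$$

For $j\in Z$, we have $\langle a_j,\lambda^L-x\rangle\le-3t+2t=-t$. By (3) for $x$, these examples contribute at most $2\delta\bar fe^{-t}\le\epsilon\bar f/2$. Adding the two contributions, and the two failure probabilities $\rho/2$, proves the theorem. ∎

**Proof of Proposition 3.** For an integer $k\ge1$, let $B(k)$ be the value of $B_0$ for $\gamma=\mu=1/k$ and $\nu=2^{-k}$. It increases to infinity with $k$.

For $i=0,1,\dots$, let $W=2^i(B(1)+\log\frac2\epsilon)$, and let $k$ be the largest integer with $B(k)\le W$. Run Algorithm 2 with the parameters

$$\Big(\frac1k,\ \frac1k,\ 2^{-k},\ \min\Big\{k,\frac{W^2}{\log^2(2/\epsilon)}\Big\}\Big),$$

and keep the best output so far. This run costs $O(UW)$ iterations, whether or not its parameters are admissible.

Let $B_1=B(k^*)$, where $k^*=\lceil\max\{1/\gamma,1/\mu,\log_2(1/\nu)\}\rceil$. Conditions (a)–(d) are preserved when $\gamma,\mu,\nu$ decrease and $\kappa$ increases. The parameters are thus admissible as soon as $W\ge B_1+\sqrt\kappa\log\frac2\epsilon$. We apply Theorem 2 to the first such run and sum the geometric series of costs. ∎

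**Proof of Theorem 3.** We adapt the classical chain construction of Nemirovski and Nesterov. Let $\chi=1-2/\sqrt\kappa\ge1/2$. The rows of $A$ are

$$e_1,\ -e_1,\ -e_1;\qquad\pm(e_{i+1}-\chi e_i)\quad(1\le i\le n-2);\qquad-e_n.$$

The hard core consists of all rows but the last. We have $N=\mathbb Re_n$, $\gamma=1$, $x_i^*=\chi^{i-1}\frac{\log2}2$ for $i<n$, and $m\bar f=2\sqrt2+2(n-2)\le2n$.

Let $h=P\lambda-x^*$, $\zeta_1=h_1$, and $\zeta_{i+1}=h_{i+1}-\chi h_i$ for $1\le i\le n-2$. Then $\|\zeta\|\ge(1-\chi)\|h\|$, and

$$m\big(e^{F_+(\lambda)}-\bar f\big)=2\sqrt2(\cosh\zeta_1-1)+2\sum_{i=2}^{n-1}(\cosh\zeta_i-1)\ge\|\zeta\|^2\ge\frac4\kappa\|h\|^2.\tag{8}$$

Since $e^\Delta-1\le2\Delta$ on $[0,1]$, condition (b) holds with $\mu=1/(n\kappa)$. We also have $2\le m\bar fd_i\le5$ for $i<n$, and $m\bar f\langle h,M_*h\rangle\ge2\|\zeta\|^2\ge8\|h\|^2/\kappa$. These give (c) and (d).

Let $k$ be the largest active index below $n$, with $k=0$ if there is none. For $k+2\le i\le n-1$, the rows that meet column $i$ come in opposite pairs and vanish on the active coordinates. Their weights are equal, so $(A^T\pi)_i=0$. A step thus increases $k$ by at most one, and only if $k+1\in S$. For both kinds of step, the expected increase is at most $q$ times the cost. At the end $\mathbf E\,k\le qT$, so $k\le2qT\le n-2$ with probability at least $1/2$.

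On this event $\lambda_{k+1}=0$, and so

$$-\chi^k\frac{\log2}2=h_{k+1}=\sum_{i=1}^{k+1}\chi^{k+1-i}\zeta_i.$$

The Cauchy–Schwarz inequality gives $\|\zeta\|^2\ge0.12\,(1-\chi)\chi^{2k}$. Using (8) and $\chi\ge e^{-4/\sqrt\kappa}$, we obtain

$$f(A\lambda)-\bar f>\frac1{10n\sqrt\kappa}\exp\Big(-\frac{16qT}{\sqrt\kappa}\Big)\ge\epsilon.\qquad∎$$
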